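# Error Bars for Over-parametrized Regression without a Model: Complex Weights and an Iterated-Logarithm Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the error of a regularized regression estimator can be estimated from the data when the dimension $d$ is comparable to, or larger than, the sample size $n$. The loss is convex, the data have four moments, and the population risk has a well-separated minimizer $\theta_\star$. We do not assume sparsity, Gaussian covariates, a known covariance or a correct model. We obtain three results: i) gradient descent on a small held-out sample with the complex resampling weights $1\pm\mathrm i$ consistently estimates averages of Lipschitz functions of the coordinates of $\theta_\star$; ii) as a consequence, the squared error of the estimator and the whole distribution of its coordinate errors can be estimated at every ratio $\alpha=n/d>0$, including $\alpha<1$; iii) for logistic regression, this is possible if and only if $d/n$ is eventually below every iterated logarithm of $d$.

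## 1 Introduction

An error bar should say how far an estimate is from its target. Resampling methods attempt this without a model of the data: they refit on reweighted copies of the sample and record how much the fit moves.

Clarté et al. (2024) computed what these methods return for Gaussian generalized linear models when $n,d\to\infty$ at a fixed ratio $\alpha$. The bootstrap, subsampling and the jackknife are all inconsistent, and the failure is most severe for the bias at small $\alpha$. For optimally regularized ridge regression at $\alpha=0.1$, their curves give a mean squared error of $0.95$, of which $0.90$ is squared bias. The pair bootstrap estimates this squared bias as $0.003$, and the jackknife as $0.05$. Even an exact variance would therefore miss almost all of the error.

One may suspect that the missing information is absent from the data. When $n<d$, the sample does not span the parameter space, its covariance cannot be estimated consistently, and neither can $\theta_\star$. We show that the information is present at every $\alpha>0$, and that resampling extracts it once the weights may be complex. We also determine exactly how far this extends when $\alpha\to0$.

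## 2 Setting & motivation

Let $\mathcal D=\{(x_i,y_i)\}_{i\in[n]}$ consist of independent samples from an unknown law $P$ on $\mathbb R^d\times\mathcal Y$. We use the scaling of Clarté et al., in which $\|x\|$ and a typical coordinate of $\theta$ are of order one, and write $\|v\|_d=\|v\|/\sqrt d$. Given a loss $\ell(y,z)$, convex in $z$ with right derivative $\ell'$, and a fixed $\lambda>0$, define

$$
\hat\theta_\lambda=\arg\min_\theta\sum_{i=1}^n\ell(y_i,x_i^\top\theta)+\frac\lambda2\|\theta\|^2,\qquad 
\mathcal L(\theta)=\mathbb E\big[\ell(y,x^\top\theta)-\ell(y,0)\big].
$$

For $K\ge1$, let $\mathcal P(K)$ be the class of laws satisfying:

- **(A1)** $\mathbb E(v^\top x)^4\le K^4\|v\|_d^4$ for all $v\in\mathbb R^d$.
- **(A2)** $|\ell'(y,z)|\le A(y)+K|z|$ for a function $A$ with $\mathbb EA(y)^4\le K^4$.
- **(A3)** $\mathcal L$ has a minimizer $\theta_\star$ with $\|\theta_\star\|_d\le K$, and $\mathcal L(\theta)-\mathcal L(\theta_\star)\ge K^{-1}\min(\|\theta-\theta_\star\|_d^2,1)$.

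The coordinates of $x$ may be dependent, and $\theta_\star$ is a deterministic vector that may be aligned with their covariance. Non-smooth losses, such as the hinge and quantile losses, are allowed.

### 2.1 What an error bar requires

For an estimator $\hat\theta$ we consider

$$
\mathrm{Err}(\hat\theta)=\|\hat\theta-\theta_\star\|_d^2,\qquad 
F_{\hat\theta}(t)=\frac1d\#\{j:|\hat\theta_j-\theta_{\star j}|\le t\}.
$$

The expectation of $\mathrm{Err}$ is the squared bias plus the variance. The number $F_{\hat\theta}(t)$ is the fraction of true coefficients covered by the intervals $\hat\theta_j\pm t$.

Let $\log_k$ be the $k$-fold iterated logarithm. We call a sample size $m=m_d$ **nearly proportional** if

$$
\text{for every }k\ge1,\qquad d/m\le\log_k d\quad\text{for all large }d. \tag{1}
$$

Examples are $m=\varepsilon d$ and $m=d/\log^*d$, where $\log^*d$ is the number of logarithms needed to bring $d$ below one.

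### 2.2 Resampling with complex weights

Clarté et al. describe pair resampling methods by i.i.d. sample weights $p_i$. In a weighted average, the signal is proportional to $\mathbb Ep$ and the high-dimensional noise covariance to $\mathbb Ep^2$. Real weights satisfy $\mathbb Ep^2\ge(\mathbb Ep)^2$, so they can only add noise. We take

$$
p_i=1\pm\mathrm i\ \text{ with equal probabilities},\qquad \mathbb Ep_i=1,\quad \mathbb Ep_i^2=0.
$$

The noise remains large. However, it is now nearly rotation invariant in the complex plane, so it averages out of holomorphic functions.

**Smoothing.** To make the loss holomorphic, we use the even probability density

$$
q(u)\propto\prod_{j\ge1}\mathrm{sinc}^2\!\big(u/(4j^2)\big),\qquad \mathrm{sinc}\,u=\frac{\sin u}{u}.
$$

The product is the characteristic function of a sum of independent uniform variables, and this sum is bounded by $\pi^2/12<1$. At least $\lfloor\sqrt{|u|/8}\rfloor$ of its factors are at most $1/4$. Hence, for some $c_0>0$,

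$$
\hat q\ge0,\qquad \operatorname{supp}\hat q\subset[-1,1],\qquad q(u)\le Ce^{-c_0\sqrt{|u|}}. \tag{2}
$$

For bounded $f$, let $f_B$ be its convolution with $Bq(B\,\cdot)$. Its spectrum lies in $[-B,B]$. By Bernstein's inequalities (Boas, 1954), it is entire and

$$
|f_B^{(j)}(z)|\le B^j\|f\|_\infty e^{B|\mathrm{Im}\,z|},\qquad j\ge0. \tag{3}
$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $M=(\log d)^{2/3}$ and, for entire $f$, define $\tilde f(z)=\chi(|\mathrm{Im}\,z|-M)f(z)$.

**The method.** The input is a sample of size $m\le d$ (discard any excess) and an integer $B$.

1. Clip $\ell'(y,\cdot)$ to $[-B,B]$, apply the smoothing $f\mapsto f_B$, and multiply by $\mathbb 1\{\|x\|\le B\}$. Call the result $\psi(x,y,\cdot)$.
2. Set $T=B^4$ and $\eta=B^{-3}$. Form disjoint batches $I_0,\dots,I_T$ of size $b=\lfloor m/(T+1)\rfloor$.
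3. Starting from $\theta^0=0$, compute for $0\le t<T$

$$
\theta^{t+1}=\theta^t-\frac{\eta d}{b}\sum_{i\in I_t}p_i\,x_i\,\tilde\psi(x_i,y_i,x_i^\top\theta^t). \tag{4}
$$

The output is the last iterate, denoted $\theta^{\rm c}\in\mathbb C^d$. Throughout, $\top$ means transposition without conjugation.

## 3 Contributions & related work

The closest earlier result is due to Kong and Valiant (2018). With an unknown, well-conditioned covariance and $o(d)$ samples, they estimate the explained variance in least squares and the signal strength in a logistic model with Gaussian covariates. Dicker (2014) and Chen, Liu and Mukherjee (2024) develop related moment methods. Verzelen and Gassiat (2018) prove lower bounds for the linear model. In this line of work, nonlinear models are treated through Gaussian or Gaussian-like structure of the design.

Our **main contributions** are:

- We estimate $\mathrm{Err}$ and the full error distribution $F$ uniformly over $\mathcal P(K)$, at every $\alpha>0$. The loss is an arbitrary convex one satisfying (A2), and the design may be heavy-tailed and the model misspecified.
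- The method needs only a vanishing fraction of the sample. It can assess any estimator trained on the rest, as a validation set does for prediction error.
- We prove that (1) is necessary for logistic regression. Without modelling assumptions, $\varepsilon d$ samples suffice for every $\varepsilon>0$, while $d/\log\log\log d$ samples do not.

**Further related work.** El Karoui and Purdom (2018) established the failure of the bootstrap for $n>d$. Liang and Ma (2026) address it in linear models by learning the data distribution. Lin et al. (2024) study jackknife bias correction for $d=o(n)$. Sur and Candès (2019) and Bellec (2022) give data-driven corrections for Gaussian designs, and Tan and Bellec (2026) estimate prediction error. Fan et al. (2023) recover the distribution of the coefficients of a linear model when they are i.i.d. and independent of the design. Our intervals have coverage on average over coordinates, so they do not conflict with the impossibility results of Bradic, Fan and Zhu (2022) for a single coefficient.

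Cancelling Gaussian noise inside an entire function with imaginary noise is an idea from measurement error models (Stefanski, 1989; Novick and Stefanski, 2002). We apply it to the unknown sampling noise of an optimization algorithm. Lemma A.2 is an approximate form of Itô's formula for conformal martingales (Getoor and Sharpe, 1972). The lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999), hidden non-Gaussian directions (Diakonikolas, Kane and Stewart, 2017) and a truncated second moment (Banks et al., 2018). Its chain of directions resembles the staircases of Abbe et al. (2021).

## 4 Main technical results

The key observation is that $\theta^{\rm c}$, although far from $\theta_\star$, can be substituted for it in averages of holomorphic functions.

### 4.1 Consistency

**Theorem 4.1 (Complex resampling).** *Let $m$ be nearly proportional. There is a sequence $B=B_d\to\infty$, depending only on $K$ and $(m_d)$, with the following property. Let $a\in\mathbb R^d$. Let $f_1,\dots,f_d$ and $g(y,\cdot)$ be $1$-Lipschitz functions bounded by $1$. Then*

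$$
\frac1d(\theta^{\rm c}-a)^\top(\theta^{\rm c}-a)=\|\theta_\star-a\|_d^2+(1+\|a\|_d)\,o_P(1), \tag{5}
$$

$$
\frac1d\sum_{j=1}^d\widetilde{f_{j,B}}(\theta^{\rm c}_j)=\frac1d\sum_{j=1}^df_j(\theta_{\star j})+o_P(1), \tag{6}
$$

$$
\frac1b\sum_{i\in I_T}\mathbb 1\{\|x_i\|\le B\}\,\widetilde{g_B}(y_i,x_i^\top\theta^{\rm c})=\mathbb E\,g(y,x^\top\theta_\star)+o_P(1). \tag{7}
$$

*The bounds on the error probabilities are uniform over $P\in\mathcal P(K)$ and over the deterministic choices of $a$, $(f_j)$ and $g$.*

The left side of (5) is the usual resampling estimate of a squared error, with the complex conjugate omitted. Equation (7) recovers the joint law of the label and of the prediction that infinite data would give.

**Corollary 4.2 (Error bars at every $\alpha$).** *Let $n=O(d)$ be nearly proportional, for instance $n/d\to\alpha\in(0,\infty)$. From $\mathcal D$ one can compute a number $\widehat{\rm Err}$ and a distribution function $\widehat F$ such that, in probability and uniformly over $\mathcal P(K)$,*

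$$
\widehat{\rm Err}-\mathrm{Err}(\hat\theta_\lambda)\to0,\qquad d_{\text{Lévy}}\big(\widehat F,F_{\hat\theta_\lambda}\big)\to0.
$$

*The same holds for any estimator with $\|\hat\theta\|_d=O_P(1)$ whose training leaves out a nearly proportional number of samples.*

In particular, the $\gamma$-quantile $\hat t$ of $\widehat F$ satisfies $F(\hat t+o_P(1))\ge\gamma-o_P(1)$ and $F(\hat t-o_P(1))\le\gamma+o_P(1)$. Up to vanishing adjustments, the intervals $\hat\theta_j\pm\hat t$ cover a fraction $\gamma$ of the true coefficients, with the smallest common width that does so. The proofs are in Appendix A.

### 4.2 The threshold

**Theorem 4.3 (Impossibility).** *Take the logistic loss. There is an absolute constant $K_0$ such that for every $k\ge1$ there exists $\delta_k>0$ with the following property. Along any sequence with $d\to\infty$ and $n\le d/\log_kd$,*

$$
\liminf\ \inf_{\widehat E}\ \sup_{P\in\mathcal P(K_0)}\mathbb P\Big(\big|\widehat E-\|\theta_\star\|_d^2\big|\ge\delta_k\Big)\ge\frac12,
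$$

*where the infimum is over all estimators based on $\mathcal D$. The same holds with $\|\theta_\star\|_d^2$ replaced by $\mathrm{Err}(\hat\theta_\lambda)$, by the squared bias $\|\mathbb E\hat\theta_\lambda-\theta_\star\|_d^2$, or by a suitable average of the form (6).*

The proof is in Appendix B. If (1) fails, the theorem applies along a subsequence. Thus, for $K\ge K_0$ and $n=O(d)$, **the error of regularized logistic regression is uniformly consistently estimable over $\mathcal P(K)$ if and only if $n$ is nearly proportional.**

## 5 Discussion and main findings

### 5.1 Ridge regression

For the square loss, (A2) and (A3) follow, for a larger $K$, from (A1), a bounded fourth moment of $y$, and $\mathbb Exx^\top\succeq cI/d$. The parameter $\theta_\star$ is then the best linear predictor, and Corollary 4.2 applies without a linear model.

The first step of (4) shows the link with moment methods. In $(\theta^1)^\top\theta^1$, the diagonal terms carry the factor $p_i^2$ and have mean zero. What remains is the U-statistic used to estimate a squared norm.

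### 5.2 Logistic regression

Here (A2) is automatic. The growth condition in (A3) follows, for a larger $K$, from (A1), $\|\theta_\star\|_d\le K$ and $\mathbb Exx^\top\succeq cI/d$. Indeed, for $\|v\|_d=1$ and $\|\theta\|_d\le K+1$,

$$
\mathbb E\big[(v^\top x)^2\mathbb 1\{|\theta^\top x|\le h\}\big]\ge c-K^4(K+1)^2/h^2 .
$$

For large $h$, this bounds the Hessian from below on the unit ball around $\theta_\star$. Convexity extends the growth condition beyond the ball.

**Origin of the threshold.** By (3), passing noise of variance $s$ through the smoothed score can produce noise of variance $e^{Cs}$. A fixed accuracy takes a fixed number of steps, so the final variance is bounded by a finite tower of exponentials of $d/m$. Averaging over $d$ coordinates overcomes every such tower exactly when (1) holds.

Theorem 4.3 shows that every method pays this price on some distributions. There, each direction of $\theta_\star$ is visible only through an oscillating function of the previous one. The square loss does not respond to such oscillations, since its risk depends only on second moments.

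## 6 Conclusion & Perspectives

The total error of a regularized estimator, bias included, is determined by one dataset throughout the proportional regime, for structured and misspecified data. Condition (1) marks the exact limit of this property.

Three limitations remain. First, the proof only allows $B_d$ to grow extremely slowly, and we make no claim about performance at moderate $d$. Second, we estimate the realized error and do not split it into bias and variance. Third, the distributions in Theorem 4.3 are misspecified and have stretched-exponential tails. Sub-Gaussian designs or a correct model may allow smaller samples.

## Appendix A: Derivation of the results for complex resampling

Write $\mathbb E_x$ for expectation over a fresh pair $(x,y)$ only, and omit the arguments $(x,y)$ of $\psi$. By duality and (A1), any complex function $h(x,y)$ satisfies

$$
\|d\,\mathbb E_x[xh]\|_d\le K\|h\|_{L^2},\qquad \|d\,\mathbb E_x[xx^\top h]\|_{\rm op}\le 2K^2\|h\|_{L^2}. \tag{8}
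$$

Minkowski's inequality also gives $\mathbb E\|x\|^4\le K^4$. Define the population iteration

$$
G(\theta)=d\,\mathbb E_x[x\tilde\psi(x^\top\theta)],\qquad \mu^0=0,\qquad \mu^{t+1}=\mu^t-\eta G(\mu^t).
$$

The vectors $\mu^t$ are real, so the cutoff does not affect them.

### A.1 The population iteration

**Lemma A.1.** *For $B$ large in terms of $K$, we have $\|\mu^T-\theta_\star\|_d^2\le C_K/B$.*

*Proof.* Let $\mathcal L_B(\theta)=\mathbb E\int_0^{x^\top\theta}\psi(z)\,dz$. On the real line, $\psi$ is nondecreasing and $B^2$-Lipschitz. Thus $\mathcal L_B$ is convex. Its gradient for the inner product $u^\top v/d$ is $G$, which is $K^2B^2$-Lipschitz. For $B\ge K^2$, the standard bound for gradient descent gives

$$
\mathcal L_B(\mu^T)-\mathcal L_B(\theta_\star)\le\frac{\|\theta_\star\|_d^2}{2\eta T}\le\frac{K^2}{2B}. \tag{9}
$$

Next, $|\mathcal L_B-\mathcal L|\le C_K/B$ on the ball $\|\theta\|_d\le K+1$. To see this, put $z=x^\top\theta$ and consider the three modifications of the loss.

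- Clipping changes $\ell'$ by at most $\ell'^2/B$. It changes the risk by at most $\mathbb E[|z|(A+K|z|)^2]/B$.
- Smoothing changes the primitive of the clipped derivative by at most $C_K(A+|z|+1)/B$, both at $z$ and at $0$.
- The resulting loss has $L^2$ norm at most $C_K$, and $\mathbb P(\|x\|>B)\le K^2/B^2$. Discarding large $x$ therefore costs at most $C_K/B$.

Let $\theta'$ be the point of $[\theta_\star,\mu^T]$ at distance $\min(1,\|\mu^T-\theta_\star\|_d)$ from $\theta_\star$. By convexity, it also satisfies (9). Hence $\mathcal L(\theta')-\mathcal L(\theta_\star)\le C_K/B$, and (A3) concludes. ∎

### A.2 The noise martingale

We now fix $B\ge K^2$ and let $d\to\infty$. Constants $C$ may depend on $K$ and $B$. The symbol $\Lambda$ denotes a deterministic quantity of size $d^{o(1)}$, uniform in $P$ and in the test functions, which may change between occurrences.

If $f$ is entire and $|f(z)|\le Ce^{B|\mathrm{Im}\,z|}$, then $\tilde f$ and its real partial derivatives up to order three are bounded by $\Lambda$. In particular, $G$ is $\Lambda$-Lipschitz on $\mathbb C^d$ by (8).

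Set $S_0=\max(d/b,\log^*d)$ and $S_{t+1}=\exp(S_t^4)$. Then $S_0\to\infty$. By (1), each of $S_0,\dots,S_T$ is eventually below every iterated logarithm of $d$. Define the decreasing events

$$
\Omega_t=\big\{\mathbb E_x|\tilde\psi(x^\top\theta^s)|^4\le S_s^4\ \text{ for all }s\le t\big\}.
$$

The event $\Omega_t$ is determined before batch $I_t$, and $\Omega_0$ holds for large $d$. For $i\in I_t$, put

$$
\xi_i=-\frac\eta b\,\mathbb 1_{\Omega_t}\big[d\,p_ix_i\tilde\psi(x_i,y_i,x_i^\top\theta^t)-G(\theta^t)\big].
$$

On $\Omega_t$ we have $\theta^{t+1}=\theta^t-\eta G(\theta^t)+\sum_{i\in I_t}\xi_i$. Let $H_t=d\,\mathbb E_x[xx^\top\psi'(x^\top\mu^t)]$, so that $0\preceq\eta H_t\preceq I$, and define

$$
\zeta^0=0,\qquad \zeta^{t+1}=(I-\eta H_t)\zeta^t+\sum_{i\in I_t}\xi_i .
$$

Fix $1\le t\le T$ and number the samples in batch order. Then $\zeta^t=\sum_{i\le tb}D_i$, where $D_i$ is the image of $\xi_i$ under a deterministic real contraction. There are at most $d$ terms. Write $\zeta_i=\sum_{j\le i}D_j$, and let $\mathbb E_i$ condition on the samples and weights before $i$.

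Since $\mathbb Ep=1$, we have $\mathbb E_iD_i=0$. Moreover, for every fixed vector $v$,

$$
\|D_i\|\le\Lambda,\qquad \mathbb E_i|v^\top D_i|^4\le\Lambda\|v\|^4/d^2, \tag{10}
$$

$$
\mathbb E_i[D_iD_i^\top]=-e_ie_i^\top\quad\text{for a predictable vector with }\|e_i\|^2\le\Lambda/d, \tag{11}
$$

$$
\sum_i\mathbb E_i|v^\top D_i|^2\le CS_{t-1}^3\|v\|^2. \tag{12}
$$

Here (10) follows from (A1) and $|\tilde\psi|\le\Lambda\mathbb 1\{\|x\|\le B\}$. For (11), the identity $\mathbb Ep^2=0$ leaves only the centring term $(\eta/b)G$, whose squared norm is at most $\Lambda/d$ by (8). For (12), Cauchy–Schwarz on $\Omega_s$ bounds the contribution of batch $s$ by $C(d/b)S_s^2\|v\|^2$.

### A.3 An approximate Itô formula

A *probe* is a random pair $(u,f)$, independent of the samples and weights, such that:

- $u$ is real, $\|u\|\le B$ and $\mathbb Euu^\top\preceq K^2I/d$;
- $f$ is entire and $|f(z)|\le Ce^{B|\mathrm{Im}\,z|}$.

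We will take $u=x\mathbb 1\{\|x\|\le B\}$, or $u$ a uniformly random coordinate vector. Put $z_i=u^\top(\mu^t+\zeta_i)$.

**Lemma A.2.** *For every probe, every $i\le tb$ and every $0\le h\le M+2$,*

$$
\mathbb P(|\mathrm{Im}\,z_i|\ge h)\le2e^{-h^2/(CS_{t-1}^3)}+\Lambda d^{-1/2}, \tag{13}
$$

*and*

$$
\tilde f(z_i)=f(u^\top\mu^t)+\sum_{j\le i}\widetilde{f'}(z_{j-1})\,u^\top D_j+\mathrm{Rem},\qquad \mathbb E|\mathrm{Rem}|^2\le\Lambda d^{-1/2}. \tag{14}
$$

*Proof.* Include the probe in the conditioning and let $\Delta_j=u^\top D_j$. We use the truncated form of Freedman's (1975) inequality. For real martingale differences with $\sum_j\mathbb E_jX_j^2\le\sigma^2$, it states that

$$
\mathbb P\Big(\sum_jX_j\ge h\Big)\le e^{-h^2/(2\sigma^2+2\kappa h)}+\sum_j\mathbb P(X_j>\kappa).
$$

Apply it to $\pm\mathrm{Im}\,\Delta_j$ with $\kappa=d^{-1/8}$. Since $z_0$ is real, (10) and (12) give (13). As $S_{t-1}\le\log\log d$ eventually, the indicators $\iota_j=\mathbb 1\{|\mathrm{Im}\,z_{j-1}|>M\}$ satisfy $\mathbb E\iota_j\le\Lambda d^{-1/2}$.

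Let $\rho_j=\tilde f(z_j)-\tilde f(z_{j-1})-\widetilde{f'}(z_{j-1})\Delta_j$, so that $\mathrm{Rem}=\sum_{j\le i}\rho_j$. If $\iota_j=0$, then $\tilde f$ is holomorphic near $z_{j-1}$. Taylor's formula in $\mathbb R^2$ gives

$$
\rho_j=\tfrac12f''(z_{j-1})\Delta_j^2+O(\Lambda|\Delta_j|^3),\qquad |\rho_j|\le\Lambda|\Delta_j|^2.
$$

If $\iota_j=1$, then $\rho_j$ is a predictable real-linear function of $\Delta_j$, of norm at most $\Lambda$, plus $O(\Lambda|\Delta_j|^2)$. By (10) and (11), in both cases

$$
\mathbb E_j|\rho_j|^2\le\Lambda\Big(\frac1{d^2}+\frac{\iota_j}d\Big),\qquad 
|\mathbb E_j\rho_j|\le\Lambda\Big(|u^\top e_j|^2+d^{-3/2}+\frac{\iota_j}d\Big).
$$

Also $\mathbb E|u^\top e_j|^4\le(\Lambda/d)\,\mathbb E|u^\top e_j|^2\le\Lambda d^{-3}$. Splitting the sum into its martingale part and its drift,

$$
\mathbb E|\mathrm{Rem}|^2\le2\sum_j\mathbb E|\rho_j|^2+2d\sum_j\mathbb E|\mathbb E_j\rho_j|^2\le\Lambda d^{-1/2}.\qquad ∎
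$$

### A.4 Linearization

**Lemma A.3.** *Let $r^t=\theta^t-\mu^t-\zeta^t$. For $1\le t\le T$,*

$$
\mathbb E\big[\|r^t\|_d^2\,\mathbb 1_{\Omega_{t-1}}\big]\le\Lambda d^{-1/2},\qquad \mathbb P(\Omega_t)\to1.
$$

*Proof.* We use the probe $u=x\mathbb 1\{\|x\|\le B\}$. Since $\psi$ vanishes when $\|x\|>B$, we may write $x$ for $u$.

*The Hessian barely moves.* Let $\Gamma_i=d\,\mathbb E_x[xx^\top\widetilde{\psi'}(z_i)]$. By (14) with $f=\psi'$,

$$
\Gamma_i-H_t=\sum_{j\le i}W_j+d\,\mathbb E_x[xx^\top\mathrm{Rem}],\qquad 
W_j=d\,\mathbb E_x\big[xx^\top\widetilde{\psi''}(z_{j-1})\,x^\top D_j\big].
$$

The $W_j$ are martingale differences. The matrix $C_j=\mathbb E_j[D_j\overline{D_j}^{\top}]$ has operator norm at most $\Lambda/d$. Let $x'$ be an independent copy of $x$. Applying (A1) to $x'$ at fixed $x$,

$$
\mathbb E_j\|W_j\|_F^2\le\Lambda d^2\,\mathbb E_{x,x'}\big[\mathbb 1\{\|x\|\le B\}(x^\top x')^2\,|x^\top C_jx'|\big]\le\Lambda d^2\cdot d^{-1}\cdot d^{-3/2}.
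$$

The remainder is handled by (8) and $\|\cdot\|_F^2\le d\|\cdot\|_{\rm op}^2$. Together these give $\mathbb E\|\Gamma_i-H_t\|_F^2\le\Lambda\sqrt d$.

*The gradient is nearly linear in the noise.* By (14) with $f=\psi$,

$$
Q_t:=G(\mu^t+\zeta^t)-G(\mu^t)-H_t\zeta^t=\sum_j(\Gamma_{j-1}-H_t)D_j+d\,\mathbb E_x[x\,\mathrm{Rem}].
$$

The sum is a martingale. Each increment has expected squared norm at most $(\Lambda/d)\,\mathbb E\|\Gamma_{j-1}-H_t\|_F^2$. With (8), this gives $\mathbb E\|Q_t\|_d^2\le\Lambda d^{-1/2}$. We also have $Q_0=r^0=0$. On $\Omega_t$,

$$
r^{t+1}=r^t-\eta\big[G(\theta^t)-G(\mu^t+\zeta^t)\big]-\eta Q_t .
$$

Since $G$ is $\Lambda$-Lipschitz and $T$ is fixed, the first claim follows by induction.

*The events $\Omega_t$ are likely.* The function $|\tilde\psi|^4$ is $\Lambda$-Lipschitz and is bounded by $B^4e^{4B|\mathrm{Im}\,z|}\mathbb 1\{|\mathrm{Im}\,z|\le M+2\}$. Integrating (13) and using the first claim,

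$$
\mathbb E\big[\mathbb 1_{\Omega_{t-1}}\mathbb E_x|\tilde\psi(x^\top\theta^t)|^4\big]\le e^{CS_{t-1}^3}+\Lambda d^{-1/4}.
$$

This is $o(S_t^4)$. Markov's inequality gives $\mathbb P(\Omega_{t-1}\setminus\Omega_t)\to0$. ∎

### A.5 Proof of Theorem 4.1

Take $t=T$. Lemma A.3 gives $\|r^T\|_d=O_P(\Lambda d^{-1/4})$.

Average (14) over the probe only. The martingale term becomes $\sum_jh_j^\top D_j$, where $h_j=\mathbb E_{u,f}[u\widetilde{f'}(z_{j-1})]$ is predictable and $\|h_j\|\le\Lambda/\sqrt d$. By (10), its variance is at most $\Lambda/d$. Replacing $\mu^T+\zeta^T$ by $\theta^{\rm c}$ costs at most $\Lambda\|r^T\|_d$. Therefore

$$
\mathbb E_{u,f}\,\tilde f(u^\top\theta^{\rm c})-\mathbb E_{u,f}\,f(u^\top\mu^T)\to0\quad\text{in probability}. \tag{15}
$$

For (6), let $u$ be the $j$-th coordinate vector and $f=f_{j,B}$, with $j$ uniform. For (7), let $u=x\mathbb 1\{\|x\|\le B\}$ and $f=\mathbb 1\{\|x\|\le B\}g_B(y,\cdot)$. The average over the unused batch $I_T$ differs from its conditional mean by $O_P(\Lambda/\sqrt b)$.

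Smoothing changes a $1$-Lipschitz function by $O(1/B)$ on the real line. By (15) and Lemma A.1, both (6) and (7) hold up to an additional deterministic error $C_K/\sqrt B$.

For (5), write $\zeta=\zeta^T$ and expand

$$
\zeta^\top\zeta=\sum_j\big(2\zeta_{j-1}^\top D_j+D_j^\top D_j\big).
$$

Each summand has conditional mean $O(\Lambda/d)$ by (11). It has second moment at most $\Lambda$ by (10), because $\mathbb E\|\zeta_j\|^2\le\Lambda d$. Hence $\zeta^\top\zeta/d=O_P(\Lambda d^{-1/2})$. Similarly,

$$
(\mu^T-a)^\top\zeta/d=O_P(\Lambda d^{-1/2})\,\|\mu^T-a\|_d .
$$

The terms involving $r^T$ are $O_P(\Lambda d^{-1/4})(1+\|a\|_d)$. By Lemma A.1, (5) holds up to an additional error $C_K(1+\|a\|_d)/\sqrt B$.

For each fixed $B$, all these bounds are uniform. Letting $B_d\to\infty$ slowly enough proves the theorem. ∎

### A.6 Proof of Corollary 4.2

First suppose that $\hat\theta$ is independent of the held-out sample, and condition on it. Let $\widehat{\rm Err}$ be the real part of the left side of (5) with $a=\hat\theta$.

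To estimate $F$, fix $\varepsilon\in(0,1)$. For integers $0\le l\le\varepsilon^{-2}$, let $h_l(u)$ equal $1$ for $|u|\le l\varepsilon$, equal $0$ for $|u|\ge(l+1)\varepsilon$, and be linear in between. Applying (6) to $f_j=\varepsilon h_l(\hat\theta_j-\cdot)$ consistently estimates a number between $F(l\varepsilon)$ and $F((l+1)\varepsilon)$. Also $F(1/\varepsilon)\ge1-\varepsilon^2\,\mathrm{Err}(\hat\theta)$.

Take running maxima of these finitely many estimates, clip them to $[0,1]$, and assign the value $1$ beyond $1/\varepsilon$. The resulting step function is within Lévy distance $O(\varepsilon+\varepsilon^2\mathrm{Err})+o_P(1)$ of $F$. Now let $\varepsilon\to0$ slowly.

For $\hat\theta_\lambda$, hold out $m=\lfloor n/\log^*d\rfloor$ samples. This size is nearly proportional and is $o(d)$. Let $\theta^\circ$ be the fit on the remaining samples. By strong convexity,

$$
\lambda\|\theta^\circ\|\le\Big\|\sum_{\rm kept}x_i\ell'(y_i,0)\Big\|,\qquad 
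\lambda\|\hat\theta_\lambda-\theta^\circ\|\le\Big\|\sum_{\text{held out}}x_i\ell'(y_i,x_i^\top\theta^\circ)\Big\|.
$$

A sum of $s$ independent copies of $xh(x,y)$ satisfies, by (8),

$$
\mathbb E\Big\|\sum_{i\le s}x_ih_i\Big\|_d^2\le K^2\|h\|_{L^4}^2\Big(\frac{s^2}{d^2}+\frac sd\Big). \tag{16}
$$

This gives $\|\theta^\circ\|_d=O_P(1)$. Applied conditionally on $\theta^\circ$, it gives $\|\hat\theta_\lambda-\theta^\circ\|_d=o_P(1)$. Such a change affects $\mathrm{Err}$, and $F$ in Lévy distance, by $o_P(1)$. ∎

## Appendix B: Derivation of the lower bound

### B.1 Construction

It suffices to prove the bounds for $\|\theta_\star\|_d^2$ and for (6) when $n=\lfloor d/\log_kd\rfloor$, since samples can be discarded. We work with $X=\sqrt d\,x$ and $\vartheta=\theta/\sqrt d$.

Put $J=k+1$ and $N=\lfloor d/(J+1)\rfloor$, and choose $J+1$ disjoint blocks of $N$ coordinates. Let $v_l$ be a unit vector supported on block $l$, with entries $\pm N^{-1/2}$. The signs of $v_1,\dots,v_J$ are drawn independently and uniformly. Those of $v_{J+1}$ are all positive.

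Let $c\sim q$, and let $\sigma\in\{\pm1\}$ satisfy $\mathbb E[\sigma\mid c]=\sin2c$. By (2), the Fourier transform of $q(c)\sin2c$ vanishes near zero. Consequently,

$$
\mathbb E[\sigma c^j]=0\quad\text{for all }j\ge0. \tag{17}
$$

In particular, $\sigma$ is uniform and $\mathbb E[c\mid\sigma]=0$.

To sample from $P_v^1$, independently draw a uniform type $l\in\{0,\dots,J\}$, a uniform label $y\in\{\pm1\}$, a vector $g\sim\mathcal N(0,I_d)$ and a pair $(c,\sigma)$. Set

$$
X=\begin{cases}g+yv_1,&l=0,\\ g+cv_l+\sigma v_{l+1},&1\le l\le J.\end{cases}
$$

The law $P_v^0$ is the same, except that in type $J$ the sign $\sigma$ is replaced by an independent uniform sign.

### B.2 The minimizers differ

Write the logistic loss as $\varphi(z)-yz/2$, where $\varphi(z)=\log(2\cosh(z/2))$. Under either law, the expected loss is

$$
\mathbb E\varphi(\vartheta^\top X)-\frac{\vartheta^\top v_1}{2(J+1)}.
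$$

It is strictly convex and equals $\log2$ at zero. The loss is nonnegative, and the types $l\ge1$ alone contribute at least $\frac14\mathbb E|\vartheta^\top g|$. So there is a unique minimizer, of norm at most $4$.

Furthermore, $\mathbb EXX^\top\succeq I$ and (A1) holds with an absolute constant. By Section 5.2, both laws belong to $\mathcal P(K_0)$ for an absolute $K_0$.

By Jensen's inequality, the minimizer has the form $\sum_lw_lv_l$. The vector $w\in\mathbb R^{J+1}$ depends on neither $d$ nor $v$. Under $P_v^0$, reflecting the last block preserves the law, so $w_{J+1}=0$.

We claim that under $P_v^1$ every $w_l$ is nonzero. If $w_1=0$, then $\mathbb E[c\mid\sigma]=0$ shows that the partial derivative in $w_1$ is $-1/(2(J+1))$, a contradiction.

Now suppose that $w_l\ne0$ and $w_{l+1}=0$. In the partial derivative in $w_{l+1}$, the Gaussian coordinate contributes zero by independence. Type $l+1$, if it exists, contributes zero because $\mathbb E[c\mid\sigma]=0$. What remains is $1/(J+1)$ times

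$$
\mathbb E\big[\sigma\,\varphi'(w_lc+\|w\|Z)\big]
=\frac12\int_0^\infty\frac{e^{-\|w\|^2t^2/2}}{\sinh\pi t}\big[\hat q(2-w_lt)-\hat q(2+w_lt)\big]\,dt,
$$

where $Z$ is an independent standard Gaussian. Here we used

$$
\varphi'(z)=\tfrac12\tanh(z/2)=\int_0^\infty\frac{\sin zt}{\sinh\pi t}\,dt .
$$

By (2), one of the two $\hat q$ terms vanishes identically. The other is nonnegative, and positive near $t=2/|w_l|$. The derivative is therefore nonzero, and this contradiction proves the claim.

Finally, multiply the last block of $X$ by a known factor $h\in\{1,2\}$, enlarging $K_0$ if needed. This divides $w_{J+1}$ by $h$. It changes $\|\theta_\star\|_d^2$ under $P_v^1$ but not under $P_v^0$. For at least one $h$, the two values of $\|\theta_\star\|_d^2$ thus differ by a positive constant depending only on $k$.

The averages (6) are separated as well, with $f_j=\min(|\cdot|,1)$ on the last block and $f_j=0$ elsewhere. The rescaling is invertible, so we ignore it in the rest of the argument.

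### B.3 One link of the chain

We give the statistician more information: $n$ samples of every type, with the types revealed, and the signs $\sigma$ of type $J$. Let $\sigma^{(0)}\in\{\pm1\}^n$ be the labels of type $0$, and let $(c^{(l)},\sigma^{(l)})$ be the latent variables of type $l$. After removing independent noise, the data are $(\mathcal D_J,\sigma^{(J)})$, where

$$
\mathcal D_0=\sigma^{(0)},\qquad \mathcal D_l=(\mathcal D_{l-1},U^{(l)},V^{(l)}),
$$

$$
U_i^{(l)}=\sigma_i^{(l-1)}v_l+\mathcal N(0,I_N),\qquad V_i^{(l)}=c_i^{(l)}v_l+\mathcal N(0,I_N).
$$

Thus $(\mathcal D_l,\sigma^{(l)})$ is obtained from $(\mathcal D_{l-1},\sigma^{(l-1)})$ by a Markov kernel, which we call a *link*. For a pair $(\mathcal D,\sigma)$, define

$$
\beta(\mathcal D,\sigma)=\sum_{i=1}^n\big|\mathbb E[\sigma_i\mid\mathcal D,\sigma_1,\dots,\sigma_{i-1}]\big|.
$$

Call the pair *$\rho$-balanced* if $\beta\le\rho n$ almost surely.

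**Lemma B.1.** *Let $(\mathcal D,\sigma)$ be $\rho$-balanced, and let $(\mathcal D^+,\sigma^+)$ be its image under a link. Suppose that $r\to0$ and $r\ge\max\{\rho\sqrt{n/N},(\log d)^{-20}\}$. Then, for large $d$,*

$$
\mathbb E\,\beta(\mathcal D^+,\sigma^+)\le n\exp(-r^{-1/10}).
$$

*Proof.* Denote the variables of the link by $v,c,U,V$, and fix $i$. Put $\mathcal C=(\mathcal D,\sigma^+_{-i})$ and $Y=(U,V_{-i})$. Draw two independent copies of $(\sigma,v,c_{-i})$ from the posterior given $(\mathcal C,Y)$. Write $\langle\cdot\rangle$ for the average over these copies and $R=v^\top v'$ for their overlap.

*Step 1: the overlap is small.* Given $\mathcal C$, the variables $\sigma$, $v$ and $c_j$, $j\ne i$, are independent. Write $\mathbb E_{\rm pr}$ for expectation over $\mathcal C$ and two copies from this conditional prior.

Let $L$ be the likelihood ratio of $Y$ given $(\sigma,v,c_{-i})$ with respect to standard Gaussian noise, and let $\mathbb E_0$ be expectation under that noise. Then

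$$
\mathbb E_0[LL']=\exp\big(R\,(\sigma^\top\sigma'+c_{-i}^\top c'_{-i})\big).
$$

Let $\mathcal Z$ be the conditional prior average of $L$. Under the true law, $\mathbb P(\mathcal Z<\epsilon)\le\epsilon$. Bayes' formula therefore gives, for any event $E$ concerning the two copies,

$$
\mathbb E\langle\mathbb 1_E\rangle\le\epsilon+\epsilon^{-1}\,\mathbb E_{\rm pr}\big[\mathbb 1_E\,\mathbb E_0[LL']\big]. \tag{18}
$$

We bound the two factors of $\mathbb E_0[LL']$ at fixed $R$. Reveal $\sigma$ and $\sigma'$ one coordinate at a time. The conditional mean of $\sigma_j\sigma_j'$ is the product of the two conditional means, and the absolute values of these products sum to at most $\rho n$. Hoeffding's lemma gives

$$
\mathbb E\,e^{R\sigma^\top\sigma'}\le e^{|R|\rho n+nR^2/2}.
$$

Call $c_{-i}$ *good* if $\sum_jc_j^4\le C_1n$, where $C_1=\mathbb Ec^4+1$. Truncating at $n^{1/16}$ and using (2) and Hoeffding's inequality, the probability that it is not good is at most $e^{-d^{\kappa}}$ for some $\kappa>0$.

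If both copies are good, then $\sum_j(c_jc_j')^2\le C_1n$. The inequality $e^{s-s^2}\le1+s+s^2$ holds for every real $s$, and $\mathbb E[c_j\mid\sigma_j^+]=0$. Applying it to $s=Rc_jc_j'$ gives

$$
\mathbb E\big[\mathbb 1\{\text{both good}\}\,e^{Rc_{-i}^\top c_{-i}'}\big]\le e^{CnR^2}.
$$

Let $E$ be the event that $|R|>r$ and both copies are good. On it, $|R|\rho n\le R^2\sqrt{nN}$. Since $n/N\to0$, the last expectation in (18) is at most

$$
\mathbb E_{\rm pr}\big[\mathbb 1\{|R|>r\}e^{NR^2/8}\big]\le e^{-Nr^2/8}\,\mathbb E_{\rm pr}e^{NR^2/4}\le\sqrt2\,e^{-Nr^2/8}.
$$

The last step uses that $R$ is, under the prior, an average of $N$ independent signs. Take $\epsilon=e^{-Nr^2/16}$ and recall that each posterior copy has the true marginal law. After decreasing $\kappa$,

$$
\mathbb E\langle\mathbb 1\{|R|>r\}\rangle\le e^{-d^\kappa}. \tag{19}
$$

*Step 2: the new sign is hidden.* The pair $(c_i,\sigma_i^+)$ is independent of $(v,\mathcal C,Y)$. Let $L_{cv}$ be the likelihood ratio of $\mathcal N(cv,I)$ to $\mathcal N(0,I)$. Given $(\mathcal C,Y)$, the mean of $|\mathbb E[\sigma_i^+\mid\mathcal C,Y,V_i]|$ equals

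$$
\mathbb E_0\Big|\Big\langle\int L_{cv}\,q(c)\sin2c\,dc\Big\rangle\Big|.
$$

Split the integral at $|c|=t:=r^{-1/4}$ and apply Cauchy–Schwarz to the inner part. The expression is at most

$$
\mathbb P(|c|>t)+\langle\Psi(R)\rangle^{1/2},\qquad 
\Psi(R)=\sum_{j\ge0}\frac{M_j^2R^j}{j!},\quad M_j=\mathbb E[\sigma c^j\mathbb 1\{|c|\le t\}]. \tag{20}
$$

We always have $|\Psi(R)|\le e^{t^2}\le e^{(\log d)^{10}}$. By (19), the contribution of $|R|>r$ to $\mathbb E\langle\Psi(R)\rangle$ is at most $e^{-d^\kappa/2}$.

Now let $|R|\le r$. By (17), $M_j=-\mathbb E[\sigma c^j\mathbb 1\{|c|>t\}]$. Cauchy–Schwarz and (2) give

$$
M_j^2\le\mathbb P(|c|>t)\,\mathbb Ec^{2j}\le\mathbb P(|c|>t)\,(Cj^4)^j .
$$

For $j\le r^{-1/8}$ and small $r$, this implies $M_j^2r^j\le\mathbb P(|c|>t)$. For $j>r^{-1/8}$, we instead use $M_j^2r^j\le(t^2r)^j=r^{j/2}\le e^{-r^{-1/8}}$.

Since $\sqrt t=r^{-1/8}$, both $\mathbb P(|c|>t)$ and $|\Psi(R)|$ are at most $Ce^{-c_1r^{-1/8}}$ for some $c_1>0$. The expectation of (20) is therefore at most $e^{-r^{-1/10}}$ for large $d$.

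The variables $(\mathcal C,Y,V_i)$ determine $(\mathcal D^+,\sigma^+_1,\dots,\sigma^+_{i-1})$. Jensen's inequality and a sum over $i$ finish the proof. ∎

### B.4 Proof of Theorem 4.3

The output of Lemma B.1 can be made balanced at a small cost. Put $\rho^+=\exp(-r^{-1/10}/2)$. Starting from the first index at which the running sum defining $\beta$ would exceed $\rho^+n$, replace all signs by fresh uniform ones. This index is predictable, so the modified pair is $\rho^+$-balanced. By Markov's inequality, its law differs from the original by at most $\rho^+$ in total variation.

For $1\le l\le J$, define

$$
r_l=(\log_{J+1-l}d)^{-20},\qquad \rho_l=\exp\big(-\tfrac12(\log_{J+1-l}d)^2\big).
$$

The pair $(\mathcal D_0,\sigma^{(0)})$ is $1$-balanced. For large $d$,

$$
\sqrt{n/N}=O\big((\log_kd)^{-1/2}\big)\le r_1,\qquad \rho_l\le r_{l+1}\quad(l<J).
$$

We can therefore apply Lemma B.1 to each link in turn, with $r=r_l$, and modify the output after every link but the last. Markov kernels contract total variation. So the modifications change the law of $(\mathcal D_J,\sigma^{(J)})$ by at most $\sum_{l<J}\rho_l=o(1)$.

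At the last link, the lemma gives

$$
\mathbb E\,\beta(\mathcal D_J,\sigma^{(J)})\le n\,e^{-(\log d)^2}\to0 .
$$

By coupling the signs one at a time, this quantity bounds the total variation distance to the law in which $\sigma^{(J)}$ is uniform and independent of $\mathcal D_J$. Undoing the modifications costs another $o(1)$ and gives exactly the experiment generated by $P_v^0$. Hence

$$
\big\|\mathbb E_v(P_v^1)^{\otimes n}-\mathbb E_v(P_v^0)^{\otimes n}\big\|_{\rm TV}\to0 .
$$

By Section B.2, the targets are separated by a positive constant under these two mixtures. An estimator accurate to within a third of that constant would distinguish them. Its two error probabilities must therefore sum to at least $1-o(1)$. This proves the claims for $\|\theta_\star\|_d^2$ and for (6).

Finally, $n/d\to0$ along any sequence in the theorem, so (16) gives $\mathbb E\|\hat\theta_\lambda\|_d^2\to0$. Both $\mathrm{Err}(\hat\theta_\lambda)$ and the squared bias then equal $\|\theta_\star\|_d^2+o_P(1)$, uniformly over the class. The remaining claims follow after decreasing $\delta_k$. ∎
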